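# THE MEAN OF A DIRICHLET PROCESS WITH CAUCHY PARAMETER: A PROOF FROM THE DEFINITION

Claude

*Autonomous unpublished manuscript*

Yamato (1984) showed that if the normalized parameter of a Dirichlet process is a Cauchy distribution, univariate or multivariate, then the mean of the process has that same distribution. We give a short proof, valid for every total mass, which includes the almost sure existence of the mean. The only property of the process that it uses is the defining one, concerning finite partitions. A Cauchy variable is the tangent of a uniform angle, and the characteristic function of the mean is obtained by moving this angle into the complex plane.

*AMS 2020 subject classifications.* Primary 60G57; secondary 60E10.

*Key words and phrases.* Dirichlet process, random mean, Cauchy distribution, rotation invariance.

## 1. Introduction and summary

Fix a finite Borel measure $\alpha$ on $R^d$ with total mass $M>0$, and put $Q=\alpha/M$. Following Ferguson (1973), a random probability measure $P$ is called a Dirichlet process with parameter $\alpha$ if, for each finite Borel partition $A_1,\dots,A_n$,

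$$
(P(A_1),\dots,P(A_n))\ \sim\ \mathrm{Dirichlet}(\alpha(A_1),\dots,\alpha(A_n)). \tag{1}
$$

A component whose parameter is zero vanishes almost surely (a.s.). The mean $\mu(P)=\int x\,dP(x)$ is said to exist when $\int |x|\,dP(x)<\infty$.

Yamato (1984, Propositions 1 and 4) proves that $\mu(P)$ has distribution $Q$ whenever $Q$ is Cauchy. This theorem is our subject. His separate results for normal $Q$ and for $Q$ with a first moment are not considered here.

Yamato's proof conditions on the weights in a series $P=\sum_j P_j\delta_{V_j}$. The conditioning is brief, but it rests on two substantial theorems. One is Ferguson's representation of $P$ by the normalized jumps of a gamma process. The other, taken from Doss and Sellke (1982), gives the existence of the mean.

Letac and Piccioni (2014, Corollary 2.3) argue in the same way from the stick-breaking theorem of Sethuraman (1994) and the existence criterion of Feigin and Tweedie (1989). Hjort (2026, Section 9) uses the stochastic fixed-point equation that comes from stick-breaking, together with the uniqueness of its solution. For $M=1$, Lijoi and Regazzini (2004, Example 1(a)) obtain the result by inverting the transform identity of Cifarelli and Regazzini (1990).

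The proof below needs none of these theorems. It does not use the discreteness of $P$, or even the stability of the Cauchy distribution under averaging. For standard Cauchy $Q$, we consider the expectation of $\exp\{it\int\tan(\arctan x+w)\,dP(x)\}$ as a function of $w$ in the upper half-plane. By (1) it does not depend on the real part of $w$, and being holomorphic it is therefore constant. The theorem says that its limits at $0$ and at $i\infty$ agree.

The analytic device is not new. That convex combinations of shifted tangents of one uniform angle are Cauchy goes back to Pitman and Williams (1967); see also Letac (1977). Aizenman and Warzel (2015, Lemma 5.4) use the same constancy argument for stationary random Herglotz functions. Liu (2026, Theorem 3.2) shows that the tangent integral of a fixed probability measure on the circle, turned through a uniform angle, is standard Cauchy provided it converges absolutely a.s. Our contribution is to observe that (1) already supplies the required invariance, and to derive Yamato's theorem from it directly. We have not found this argument for the Dirichlet process in the literature.

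In Section 2 we draw two elementary consequences from (1). Section 3 contains the proof on the line, and Section 4 the extension to $R^d$.

## 2. Preliminaries

In this section and the next, $d=1$.

**LEMMA 1.** *If two bounded complex Borel functions $f$ and $g$ have the same distribution under $Q$, then $\int f\,dP$ and $\int g\,dP$ have the same distribution.*

PROOF. Suppose first that $f$ and $g$ take values in a finite set $\{c_j\}$. Then $\int f\,dP=\sum_j c_jP(f=c_j)$, and likewise for $g$. Since $\alpha(f=c_j)=\alpha(g=c_j)$, the assertion follows from (1). In general, round the real and imaginary parts of $f$ and $g$ down to multiples of $1/n$. The rounded functions again have the same distribution under $Q$, and each integral changes by at most $2/n$. Let $n\to\infty$. ∎

The next lemma is a special case of the existence results cited above. For the Cauchy distribution it can be read off from the beta marginals.

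**LEMMA 2.** *If $Q$ is the standard Cauchy distribution, then $\int|x|\,dP<\infty$ a.s.*

PROOF. For $k\ge1$ let $A_k=\{k-1\le |x|<k\}$ and $a_k=\alpha(A_k)$. Then $0<a_k<M$ and $a_k=O(k^{-2})$. By (1), $P(A_k)$ is $\mathrm{Beta}(a_k,M-a_k)$, so

$$
E\,P(A_k)^{1/2}=a_k\,\frac{\Gamma(a_k+\frac12)\,\Gamma(M)}{\Gamma(a_k+1)\,\Gamma(M+\frac12)}=O(k^{-2}),
$$

the fraction being bounded because $a_k\to0$. Since $\int|x|\,dP\le\sum_k kP(A_k)$ and the square root is subadditive,

$$
E\Big(\int|x|\,dP\Big)^{1/2}\le\sum_{k\ge1} k^{1/2}\,E\,P(A_k)^{1/2}<\infty. \qquad ∎
$$

## 3. Univariate case

We recall that, for real $v$ and $y>0$,

$$
\operatorname{Im}\tan(v+iy)=\frac{\sinh y\cosh y}{\cos^2v+\sinh^2y}>0,\qquad
|\tan(v+iy)|^2=\frac{\sin^2v+\sinh^2y}{\cos^2v+\sinh^2y}\le\coth^2y. \tag{2}
$$

It is also immediate from (1) that the image of $P$ under a Borel map is a Dirichlet process, whose parameter is the image of $\alpha$.

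**PROPOSITION 1.** *Let $Q$ be a Cauchy distribution on $R$, with any location and scale, and let $M>0$ be arbitrary. Then $\mu(P)$ exists a.s. and has distribution $Q$.*

PROOF. After an affine map we may assume that $Q$ is standard, so that $\mu(P)$ exists a.s. by Lemma 2. Fix $t>0$, and for $\operatorname{Im}w>0$ put

$$
m(w)=\int\tan(\arctan x+w)\,dP(x),\qquad G(w)=E\,e^{itm(w)}.
$$

By (2), $|e^{itm(w)}|\le1$, and both $\tan$ and its derivative $1+\tan^2$ are bounded on each half-plane $\operatorname{Im}w\ge\delta>0$. We may therefore differentiate under the integral and the expectation, and $G$ is holomorphic.

Under $Q$, the angle $\arctan x$ is uniform on an interval of length $\pi$, which is the period of $\tan$. Hence, for real $s$, the functions $\tan(\arctan x+w+s)$ and $\tan(\arctan x+w)$ have the same distribution under $Q$. Lemma 1 gives $G(w+s)=G(w)$. Thus $G'=0$, and $G$ is constant.

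On the imaginary axis the addition formula gives

$$
m(iy)=\int\frac{x+i\tanh y}{1-ix\tanh y}\,dP(x).
$$

The integrand has modulus at most $|x|+1$, which is a.s. $P$-integrable. It tends to $x$ as $y\downarrow0$, and to $(x+i)/(1-ix)=i$ as $y\to\infty$. So $m(iy)$ tends a.s. to $\mu(P)$ and to $i$, respectively. By bounded convergence,

$$
E\,e^{it\mu(P)}=\lim_{y\downarrow0}G(iy)=\lim_{y\to\infty}G(iy)=e^{-t}.
$$

Taking complex conjugates covers $t<0$. Hence $\mu(P)$ has the standard Cauchy characteristic function $e^{-|t|}$. ∎

REMARK. The proof applies to any random probability measure $P$ on $R$ with two properties: its mean exists a.s., and the law of its image under $\arctan$, regarded on the circle $R/\pi Z$, is invariant under rotations. The mean is then standard Cauchy. The atoms of $P$ need not be independent. For instance, take $P=\sum_{j=1}^n p_j\delta_{\tan(U+\theta_j)}$, with fixed weights $p_j$, fixed angles $\theta_j$ and $U$ uniform on $(0,\pi)$. This recovers the shifted-tangent identity mentioned in Section 1.

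## 4. Multivariate case

We call a distribution $Q$ on $R^d$ Cauchy if every linear form $\mathbf z'\mathbf x$ has a Cauchy or a degenerate distribution under $Q$. Yamato considers characteristic functions $\phi(\mathbf z)=\exp[-g(\mathbf z)+i\gamma(\mathbf z)]$ with $g\ge0$, $\gamma$ real, $g(a\mathbf z)=|a|g(\mathbf z)$ and $\gamma(a\mathbf z)=a\gamma(\mathbf z)$ for real $a$. All of these are included, since $\phi(t\mathbf z)=\exp[-|t|g(\mathbf z)+it\gamma(\mathbf z)]$.

**PROPOSITION 2.** *Let $Q$ be a Cauchy distribution on $R^d$, and let $M>0$ be arbitrary. Then the mean vector $\boldsymbol\mu(P)$ exists a.s. and has distribution $Q$.*

PROOF. Fix $\mathbf z$, and let $P_{\mathbf z}$ and $Q_{\mathbf z}$ be the images of $P$ and $Q$ under $\mathbf x\mapsto\mathbf z'\mathbf x$. Then $P_{\mathbf z}$ is a Dirichlet process on $R$ with parameter $MQ_{\mathbf z}$. Its mean exists a.s. and has distribution $Q_{\mathbf z}$. This is Proposition 1 if $Q_{\mathbf z}$ is Cauchy; if $Q_{\mathbf z}$ is degenerate, then $P_{\mathbf z}=Q_{\mathbf z}$ a.s. by (1).

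Taking for $\mathbf z$ the $d$ coordinate vectors shows that $\boldsymbol\mu(P)$ exists a.s. For every $\mathbf z$ we then have $\mathbf z'\boldsymbol\mu(P)=\mu(P_{\mathbf z})$ a.s., and so

$$
E\,e^{i\mathbf z'\boldsymbol\mu(P)}=\int e^{i\mathbf z'\mathbf x}\,dQ(\mathbf x). \qquad ∎
$$
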